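\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\BReg}{\mathit{BReg}}

\title{Optimal Regret for Adaptive Sensor Placement on a Continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sequential placement of $U$ interval sensors, at cost $C$ per unit
length, to detect the events of a Poisson process with unknown rate.
\citet{Grant2019} gave an $\tilde O(T^{2/3})$ bound on the Bayesian regret of a
Thompson sampling method over $T$ rounds. We show that Thompson sampling has
Bayesian regret at most $\lmax+O(\sqrt{U\lmax T})$ under every prior on rates
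bounded by $\lmax$. No smoothness is assumed and no logarithmic factor appears.
A short screening phase removes the dependence on $\lmax$ altogether. With a
matching lower bound, this identifies the worst-case Bayesian regret and the
frequentist minimax regret as $\min\{CT,\,C+\sqrt{UCT}\}$, up to universal
constants, for all $U$, $C$ and $T$.
\end{abstract}

\section{Introduction}

This paper concerns a decision-maker who must learn where to look for randomly
occurring events. The events follow an inhomogeneous Poisson process on a line
segment, which might represent a transect in a wildlife survey or the hours of a
working day. In every round a limited number of sensors are assigned to
subintervals. Each detected event earns a unit reward, each unit of length
sensed is paid for, and events outside the sensed region go unrecorded.

\citet{Grant2019} formulated this task as a continuum-armed bandit (CAB). They
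ran Thompson sampling (TS) on a histogram with about $t^{1/3}$ bins in round
$t$, and their main theorem bounds the Bayesian regret by
$O(T^{2/3}\sqrt{\log T})$. They had no lower bound for the model, and compared
their result with the $\Omega(T^{2/3})$ bound for Lipschitz CABs.

We show that the correct order is $\sqrt T$, and we find the dependence on every
other parameter. The exponent $2/3$ comes from adding confidence widths bin by
bin, which penalises a fine mesh. An interval, however, is a union of dyadic
cells of geometrically decreasing length, and the total rate in each cell can be
estimated directly. Most of our work goes into using all scales at once without
paying for their number.

Section~\ref{sec:related} discusses earlier results, and
Section~\ref{sec:model} gives the model and the two algorithms.
Section~\ref{sec:bounds} states the regret bounds and presents the main
argument. The supporting proofs are in the appendices.

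\subsection{Principal Contributions}

We obtain: (i) a $\lmax+O(\sqrt{U\lmax T})$ bound on the Bayesian regret of TS,
for arbitrary priors and without knowledge of the horizon; (ii) a screened
version of TS whose regret is $O(C+\sqrt{UCT})$ even for unbounded rates;
(iii) lower bounds showing that the first result is tight for TS and that the
second is tight for all policies; (iv) the frequentist minimax regret, up to a
universal constant.

\section{Related Work}\label{sec:related}

The closest work is \citet{Grant2019}, whose model we adopt. We know of no later
improvement of their rate for general bounded rate functions. \citet{Grant2020}
treat a fixed grid. \citet{GrantSzechtman2021} prove that $T^{2/3}$ is optimal,
up to logarithms, when the probability of detecting an event falls with the
length searched. Their lower bound relies on this filtering, which is absent
here. \citet{Mutny2021} give optimistic algorithms with sublinear regret for
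rates in a known reproducing kernel Hilbert space, and \citet{Mutny2022} develop
posterior sampling under truncated Gaussian process priors. Both exploit
smoothness. The CAB lower bound of \citet{Kleinberg2005} concerns scalar
feedback and does not apply to the present model.

TS originates with \citet{Thompson1933}. We use the regret decomposition of
\citet{Russo2014}. \citet{BubeckLiu2013} combined that decomposition with the
index of \citet{Audibert2009} to remove the logarithm for finitely many arms,
and our treatment of estimation errors, by peeling and integrating tails,
follows theirs. Information-theoretic analyses
\citep{Russo2016,BubeckSellke2020} cover semi-bandit feedback. A
variance-sensitive version of them on a grid of $K$ bins can be expected to give
$\sqrt T$ with logarithmic factors, since the optimal action has entropy
$O(U\log K)$. We have not seen this carried out, and our bounds contain no such
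entropy term.

Several other ingredients have precedents. Dyadic approximation of intervals is
standard in multiscale detection \citep{AriasCastro2005}. Inequality
\eqref{eq:static} is a weighted relative of the sums that arise with feedback
graphs \citep{Alon2015}. Passing from Bayesian to frequentist regret by minimax
duality follows \citet{Bubeck2015} and \citet{Lattimore2019}. Our general lower
bound uses Assouad's method \citep[see][]{Tsybakov2009}.

\section{Model and solution}\label{sec:model}

Throughout, $c$ denotes a universal positive constant whose value may change
between occurrences.

\subsection{Reward and regret}

The rate $\lambda:[0,1)\to[0,\infty)$ is integrable, and
$\Lambda(A)=\int_A\lambda(x)\,{\rm d}x$. Given $\lambda$, the events of rounds
$t=1,2,\ldots$ form independent Poisson processes $\Pi_t$ with this rate. An
action is a union of at most $U\ge1$ intervals of the form $[a,b)$, and
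$\mathcal A$ is the set of actions. Playing $A_t$ reveals the points of $\Pi_t$
in $A_t$. For a known $C>0$, the expected reward is
\[
r(A)=\Lambda(A)-C|A|.
\]
Let $A^*=A^*(\lambda)$ maximise $r$ over $\mathcal A$. Let $A^K=A^K(\lambda)$
maximise $r$ over the \emph{grid actions}, which are the actions made of whole
bins when $[0,1)$ is cut into $K$ equal bins. Ties are broken by fixed
measurable rules. Rounding the endpoints of $A^*$ outwards, as in
\citet{Grant2019}, gives
\begin{equation}\label{eq:round}
r(A^*)-r(A^K)\le 2CU/K .
\end{equation}
The regret is $\mathit{Reg}(T,\lambda)=\sum_{t=1}^T\E[r(A^*)-r(A_t)\mid\lambda]$,
and $\BReg(T)$ is its mean under the prior. We write
\[
\rho_T(x)=\min\big\{xT,\;x+\sqrt{UxT}\big\}.
\]

\subsection{Inference}

We allow any prior on $\lambda$ and assume exact sampling from its posterior.
One convenient choice is the histogram prior of \citet{Grant2019}, with
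independent truncated Gamma heights, on a fixed mesh. The posterior is then
conjugate and their iterative merging routine selects the action. Our bounds do
not depend on how fine this mesh is.

Both their analysis and ours need the sampler to use the prior over which regret
is averaged. Identical independent priors placed afresh on each refined mesh are
not the marginals of a single prior, so we keep one prior throughout and make no
claim about that variant.

\subsection{Thompson sampling}

\begin{quote}
\textbf{Algorithm 1 (TS).} In round $t$, draw $\lambda_t$ from the current
posterior and play $A^*(\lambda_t)$.

\emph{Mesh version.} Play $A^{K_t}(\lambda_t)$ instead, where
$K_t=2^i\lceil\sqrt{CU}\rceil$ for $4^{i-1}\le t<4^i$ and $i\ge1$.
\end{quote}

The mesh must grow faster than $t^{1/3}$ for any improvement to be possible. If
$\lambda=2C\,\I_{[0,1/3)}$ and $K_t$ is a power of two, every grid action loses
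at least $C/(3K_t)$. A cube root schedule then has regret $\Omega(T^{2/3})$ even
when the rate is known.

\subsection{Screened Thompson sampling}

Sensing the whole line loses at most $C$ in a round, however large $\lambda$ is.
The second algorithm uses a few such rounds to find the stretches that are too
busy to leave unobserved. A \emph{run} $G$ is a set of consecutive bins, and
$\#G$ is their number. The \emph{gaps} of a grid action are its maximal runs of
unsensed bins.

\begin{quote}
\textbf{Algorithm 2 (screened TS).} Set $n_0=\lceil\sqrt{UT/C}\rceil$ and
$K=\lceil Cn_0\rceil$.
\begin{itemize}
\item Play $[0,1)$ in rounds $t\le n_0+1$. Let $Y(G)$ be the number of events
seen in $G$ in the first $n_0$ rounds. Call $G$ \emph{quiet} if $Y(G)\le2\#G$.
\item In each later round, draw $\lambda_t$ from the posterior given the
observed bin counts. Play $A^K(\lambda_t)$ together with all of its gaps that
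are not quiet.
\end{itemize}
\end{quote}

Filling a gap of a nonempty action does not increase its number of intervals,
and filling the empty action gives $[0,1)$. The actions played are therefore
feasible.

\section{Regret Bounds}\label{sec:bounds}

Our first result replaces Theorem 2 of \citet{Grant2019}.

\begin{theorem}\label{thm:ts}
For every prior under which $0\le\lambda\le\lmax$, and every $T\ge1$,
Algorithm~1 satisfies
\[
\BReg(T)\le\min\big\{\lmax T,\;\lmax+c\sqrt{U\lmax T}\big\}.
\]
The mesh version satisfies the same bound with $4\sqrt{UCT}$ added.
\end{theorem}

\begin{theorem}\label{thm:screen}
For every prior on integrable rates and every $T\ge1$, Algorithm~2 satisfies
$\BReg(T)\le c\,\rho_T(C)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $U$, $C$ and $T$.
\begin{enumerate}
\item[(a)] There is a prior on step functions with values in $[C/2,3C/2]$ under
which every policy has $\BReg(T)\ge\rho_T(C)/16$. This holds even if all events
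are revealed after each round.
\item[(b)] For every $\lmax>C$ there is a prior on rates bounded by $\lmax$
under which Algorithm~1, without a mesh, has $\BReg(T)\ge\rho_T(\lmax)/16$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:minimax}
With the infimum over randomised policies and the supremum over all integrable
rates,
\[
\rho_T(C)/16\le\inf\,\sup_\lambda \mathit{Reg}(T,\lambda)\le c\,\rho_T(C).
\]
The same holds over rates bounded by any $\lmax\ge3C/2$.
\end{corollary}

Plain TS is therefore optimal in the worst case when $\lmax$ is a fixed multiple
of $C$ (at least $3/2$), and screening improves on it by an unbounded factor as
$\lmax/C$ grows. By Theorem~\ref{thm:lower}(a), the inability to see unsensed
events costs only a constant factor. Theorem~\ref{thm:screen} and
Corollary~\ref{cor:minimax} are proved in Appendix~\ref{app:screen}, and
Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

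Both upper bounds come from one proposition, for which we need some notation. A
\emph{cell} is a dyadic interval $[i2^{-j},(i+1)2^{-j})\subseteq[0,1)$. The
\emph{pieces} of a connected component $J$ of an action $A$ are the maximal
cells among those contained in $J$ with length at most $|J|/3$. Let $D(A)$ be
the set of pieces of all components. These partition $A$ up to a null set. For a
piece $I$ of $J$ put $\kappa_I=|I|/|J|$.

The largest permitted length exceeds $|J|/6$, so at most five pieces have that
length. A shorter piece has a parent with an endpoint of $J$ in its interior, so
there are at most two of each shorter length. Consequently
\begin{equation}\label{eq:pieces}
\sum_{I\text{ piece of }J}\kappa_I^{1/8}\le c,
\quad\text{and each piece $I$ lies wholly within $6|I|$ of an endpoint of $J$.}
\end{equation}

Let a random parameter $\omega$ determine the rate $\lambda$ and a \emph{target}
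$A^\circ\in\mathcal A$. Let $(\F_t)$ be a filtration such that $\F_t$ includes
the actions and observations before round $t$, and such that $\Pi_t$ is Poisson
with rate $\lambda$ given $(\omega,\F_t,A_t)$. Round $t$ is \emph{matching} if,
given $\F_t$, the action $A_t$ is independent of $\omega$ and has the law of
$A^\circ$. Let $S_t=\bigcup_{s<t}A_s$ be the region sensed before round $t$.

\begin{proposition}\label{prop:main}
Suppose that $\E\Lambda([0,1))<\infty$ and that rounds $1,\ldots,T$ are
matching. They may be preceded by a fixed number of arbitrary rounds. Fix $M>0$,
call a cell \emph{heavy} if $\Lambda(I)>M|I|$, and let $\mathcal E$ be the sum
of $\Lambda(I)$ over the heavy $I\in D(A^\circ)$. Then
\[
\sum_{t=1}^T\E[\Lambda(A^\circ)-\Lambda(A_t)]
\le c\sqrt{UMT}+\sum_{t=1}^T\E\Lambda(A^\circ\setminus S_t)+T\,\E\mathcal E .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
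Take $\omega=\lambda$, $A^\circ=A^*$ and $M=\lmax$, so that $\mathcal E=0$.
Every round is matching. Hence $\E|A_t|=\E|A^\circ|$ and
\[
\E[r(A^\circ)-r(A_t)]=\E[\Lambda(A^\circ)-\Lambda(A_t)]\le\lmax .
\]
Matching also gives
$\E\Lambda(A^\circ\setminus S_t)\le\lmax\E|A^\circ\setminus S_t|
=\lmax\E|A_t\setminus S_t|$. The sets $A_t\setminus S_t$ are disjoint, so these
terms sum to at most $\lmax$, and Proposition~\ref{prop:main} gives the claim.

For the mesh version, apply the proposition on each stretch $4^{i-1}\le t<4^i$,
truncated at $T$, with target $A^{K_t}$. The square root terms are dominated by
a geometric series with sum at most $c\sqrt{U\lmax T}$. The sets
$A_t\setminus S_t$ remain disjoint across stretches. By \eqref{eq:round},
discretisation adds at most $\sum_{t\le T}2\sqrt{CU/t}\le4\sqrt{UCT}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The blocks $\mathcal T_n=\{t\le T:2n-1\le t<4n-1\}$, for $n=2^L$ and $L\ge0$,
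partition the rounds. Fix a nonempty block and define
\[
\epsilon=\sqrt{\frac{M}{Un}},\qquad
u_I(m)=\frac{m+1}{nU|I|},\qquad
\phi(u)=u^{-1/4}+u^{-3/4}.
\]
Since $M|I|/(m+1)=\epsilon^2/u_I(m)$, the quantity $u_I(m)$ is a sample size in
units of the size needed for accuracy $\epsilon$. We now build an estimate
$B_t(I)$ of $\Lambda(I)$. It is used only in the analysis.

\emph{Windows.} For $t\in\mathcal T_n$, split the rounds $1,\ldots,t-1$ into
\[
W_k=[n2^{-k},n2^{1-k})\quad(k=L,\ldots,1),\qquad W_0=[n,t).
\]
A larger $k$ means an earlier window. Only $W_0$ depends on $t$, and we suppress
this dependence. Let $N_I^k$ count the rounds $s\in W_k$ with $I\subseteq A_s$,
and put $u_I^k=u_I(N_I^k)$. If $N_I^k\ge1$, let $\hat\Lambda_I^k$ be the smaller
of $M|I|$ and the average of $\Pi_s(I)$ over these rounds. If $N_I^0=0$, put
$\hat\Lambda_I^0=\min\{M|I|,F_I(t)\}$, where
\[
F_I(t)=\sum_{s<t}\Pi_s\big((I\cap A_s)\setminus S_s\big)
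\]
counts the events seen on first visits, including those in any preliminary
rounds.

\emph{A sieve over scales.} Let $\mathcal P_{L+1}$ be the set of cells with
$1/n\le U|I|\le1$. For $k=L,\ldots,1$, divide $\mathcal P_{k+1}$ into
\[
\mathcal L_k=\{I\in\mathcal P_{k+1}:u_I^k<2^{-10k}\},\qquad
\mathcal H_k=\{I\in\mathcal P_{k+1}:u_I^k>2^{10k}\},
\]
and the remainder $\mathcal P_k$. The set $\mathcal P_{k+1}$ is known before
$W_k$ begins. Cells in $\mathcal H_k$ have $N_I^k\ge1$, because $u_I(0)\le1$ on
$\mathcal P_{L+1}$.

A cell is sensed whenever its parent is, so $u_I^k$ at least doubles from parent
to child. Each point therefore lies in at most $20k+1$ cells of $\mathcal P_k$
for $k\le L$. It also lies in at most $L+1$ cells of $\mathcal P_{L+1}$. Thus
\begin{equation}\label{eq:mass}
\sum_{I\in\mathcal P_k}|I|\le21k\qquad(1\le k\le L+1).
\end{equation}
Set $B_t(I)=\min\{\hat\Lambda_I^0,\hat\Lambda_I^k\}$ if $I\in\mathcal H_k$ for
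some $k$, and $B_t(I)=\hat\Lambda_I^0$ for every other cell. The idea is that
cells in $\mathcal L_k$ are seldom pieces of the target, and cells in
$\mathcal H_k$ are already well estimated. By \eqref{eq:mass}, only a bounded
number of scales remain at each point.

\emph{Decomposition.} The estimates are $\F_t$-measurable and
$0\le B_t(I)\le M|I|$. By matching, their sums over $D(A^\circ)$ and over
$D(A_t)$ have the same expectation. As in \citet{Russo2014}, this gives
\[
\E[\Lambda(A^\circ)-\Lambda(A_t)]
=\E\sum_{I\in D(A^\circ)}\big(\Lambda(I)-B_t(I)\big)
+\E\sum_{I\in D(A_t)}\big(B_t(I)-\Lambda(I)\big).
\]
Appendix~\ref{app:lemmas} establishes three lemmas. The first says that every
window covers the pieces of the target often enough. It is used to prove the
other two, which bound the terms above.

\begin{lemma}\label{lem:cover}
For $t\in\mathcal T_n$ and $0\le k\le L$,
\[
\E\sum_{I\in D(A^\circ)}\kappa_I^{-1/8}\phi(u_I^k)\le c\,2^kU.
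\]
\end{lemma}

\begin{lemma}\label{lem:under}
For $t\in\mathcal T_n$,
\[
\E\sum_{I\in D(A^\circ)}\big(\Lambda(I)-B_t(I)\big)
\le c\epsilon U+\E\Lambda(A^\circ\setminus S_t)+\E\mathcal E.
\]
\end{lemma}

\begin{lemma}\label{lem:over}
Over the whole block,
\[
\E\sum_{t\in\mathcal T_n}\sum_{I\in D(A_t)}\big(B_t(I)-\Lambda(I)\big)
\le c\epsilon Un.
\]
\end{lemma}

The block has at most $2n$ rounds, and $\epsilon Un=\sqrt{UMn}$. Summing over
the powers of two $n\le T$ completes the proof.
\end{proof}

\section{Conclusion}

The worst-case regret of adaptive sensor placement is of order
$\min\{CT,C+\sqrt{UCT}\}$. Neither the roughness nor the height of the rate
function affects it. TS attains the same expression with $\lmax$ in place of
$C$, and screening closes the difference.

The guarantees for our two algorithms are Bayesian, and we have not optimised
their constants. The policy in Corollary~\ref{cor:minimax} is obtained by
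duality, so an efficient policy with the same frequentist guarantee remains to
be found. It would also be useful to treat sensing regions in the plane, where
the ordering of endpoints behind Lemma~\ref{lem:cover} is unavailable.

\appendix

\section{Regret bound proofs}\label{app:lemmas}

\subsubsection*{Proof of Lemma~\ref{lem:cover}}

Let $w$ be the number of rounds in $W_k$, so that $w+1\ge n2^{-k}$. For a set
$E$, let $N(E)$ count the rounds $s\in W_k$ with $E\subseteq A_s$. For a
component $J$, write $J^-$ and $J^+$ for its left and right two-thirds. We first
show that
\begin{equation}\label{eq:thirds}
\E\sum_{J}\bigg(\frac{|J|}{1+N(J^\pm)}\bigg)^{3/4}\le c\,U^{1/4}(w+1)^{-3/4},
\end{equation}
where the sum is over components of $A^\circ$. By symmetry it suffices to treat
$J^+$.

Define $h_x(A)=1/(b-x)$ if $x$ lies in the left third of a component $[a,b)$ of
$A$, and $h_x(A)=0$ otherwise. Then
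$\int_0^1h_x(A)\,{\rm d}x\le U\log(3/2)\le U$. Fix $x$ and put
$h=h_x(A^\circ)$. Let $Z_i$ be one plus the number of rounds $s$, among the
first $i$ of the window, with $0<h_x(A_s)\le h$. Set
\[
\Phi_i(x)=\E\big[h^{1/4}Z_i^{-3/4}\big].
\]
If $x$ is in the left third of a component $J=[a,b)$ of $A^\circ$, every counted
round senses $[x,b)\supseteq J^+$. Thus $Z_w\le1+N(J^+)$, and also $h\ge1/|J|$.
Integrating over the left thirds shows that the left side of \eqref{eq:thirds}
is at most $3\int_0^1\Phi_w(x)\,{\rm d}x$.

We bound $\Phi_w$ by a recursion. We may assume $0<\E h<\infty$, since $\E h$ is
finite for almost every $x$ and $\Phi_w=0$ when $\E h=0$. Let $s$ be the
$(i+1)$th round of the window. Let $\nu$ be the law of $h$ given $\F_s$,
restricted to $(0,\infty)$, and put $q=\nu((0,h])$. Then $q>0$ almost surely on
$\{h>0\}$, and all expectations involving $q$ are taken over that event.

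Put $G(y)=\int_{(0,y]}z\,\nu({\rm d}z)$, so that $G(y)\le y\,\nu((0,y])$. Then
\begin{equation}\label{eq:static}
\E[h^{1/4}q^{-3/4}\mid\F_s]\le\int G^{-3/4}\,{\rm d}G
\le4G(\infty)^{1/4}=4\,\E[h\mid\F_s]^{1/4}.
\end{equation}
The second inequality remains valid at atoms, because $G$ is right-continuous
and $z^{-3/4}$ is decreasing. By Jensen's inequality,
$\E[h^{1/4}q^{-3/4}]\le\Gamma$, where $\Gamma=4(\E h)^{1/4}$.

Since round $s$ is matching, $Z_{i+1}=Z_i+1$ with probability $q$ given
$(\omega,\F_s)$. For $z\ge1$, concavity of $y\mapsto1-(1+y)^{-3/4}$ gives
\[
z^{-3/4}-(z+1)^{-3/4}\ge(1-2^{-3/4})z^{-7/4}\ge\tfrac25z^{-7/4}.
\]
H\"older's inequality gives
$\Phi_i\le\E[h^{1/4}qZ_i^{-7/4}]^{3/7}\,\Gamma^{4/7}$. Therefore
\[
\Phi_i-\Phi_{i+1}\ge\tfrac25\E\big[h^{1/4}qZ_i^{-7/4}\big]
\ge\tfrac25\Phi_i^{7/3}\Gamma^{-4/3}.
\]
By convexity,
\[
\Phi_{i+1}^{-4/3}-\Phi_i^{-4/3}
\ge\tfrac43\Phi_i^{-7/3}(\Phi_i-\Phi_{i+1})\ge\tfrac12\Gamma^{-4/3}.
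\]
As $\Phi_0\le\Gamma$, we obtain
$\Phi_w(x)\le4(\E h_x(A^\circ))^{1/4}(1+w/2)^{-3/4}$. Integrating over $x$ and
using Jensen's inequality proves \eqref{eq:thirds}.

Finally, put $v_J=nU|J|/(1+\min\{N(J^-),N(J^+)\})$. By \eqref{eq:thirds},
\[
\E\sum_Jv_J^{3/4}\le cU\big(n/(w+1)\big)^{3/4}\le c2^kU.
\]
A piece $I$ of $J$ has length at most $|J|/3$, so it lies in $J^-$ or in $J^+$.
Hence $1/u_I^k\le\kappa_Iv_J$, and
\[
\kappa_I^{-1/8}\phi(u_I^k)\le\kappa_I^{1/8}\big(1+2v_J^{3/4}\big).
\]
Summing with \eqref{eq:pieces} proves the lemma. \qed

\subsubsection*{Poisson tail bounds}

Fix a cell $I$ and a window, and put $\mu=\Lambda(I)$ and $\sigma^2=M|I|$. List
the counts $\Pi_s(I)$ in the successive rounds with $I\subseteq A_s$, from the
start of the window to round $T$. Extend the list with independent
Poisson$(\mu)$ variables. Each $A_s$ is chosen before $\Pi_s$ is drawn. So,
given $\omega$ and the history before the window, the list is i.i.d.\
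Poisson$(\mu)$. Let $\bar X_m$ be the mean of its first $m$ terms, and define
\begin{align*}
O_m&=\min\{\sigma^2,\bar X_m\}-\mu, & d_m&=\mu-\bar X_m\qquad(m\ge1),\\
O_0&=\min\{\sigma^2,F_I(T)\}-\mu, & d_0&=\Lambda(I\cap S_t)-F_I(t).
\end{align*}
Under the same conditioning, for $l\ge1$ and $y>0$,
\begin{equation}\label{eq:tails}
P\Big(\sup_{m\ge l}O_m>y\Big)\le e^{-ly^2/(2\sigma^2)},\qquad
P\Big(\sup_{m\ge l}d_m>y\Big)\le e^{-ly^2/(2\sigma^2)}
\ \text{ if }\mu\le\sigma^2 .
\end{equation}
Indeed, $(\bar X_m)$ is a reversed martingale, so Doob's inequality extends the
Chernoff bound for $\bar X_l$ to the supremum over $m\ge l$. The Chernoff
exponent per sample at level $a=\mu\pm y$ is
\[
a\log(a/\mu)-a+\mu\ge\frac{y^2}{2\max\{a,\mu\}}.
\]
The first event in \eqref{eq:tails} is empty unless $\mu+y<\sigma^2$. So
$\max\{a,\mu\}\le\sigma^2$ in both cases.

Given $\omega$ alone, the bounds \eqref{eq:tails} with $l=1$ also hold for $O_0$
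and $d_0$. To see this, note that
$\exp\{\eta F_I(t)-(e^\eta-1)\Lambda(I\cap S_t)\}$ is a martingale of mean one
for every real $\eta$. Since $\Lambda(I\cap S_t)\le\mu$, for $\eta\ge0$ we get
\[
\E[e^{\eta F_I(T)}\mid\omega]\le e^{(e^\eta-1)\mu},\qquad
\E[e^{\eta d_0}\mid\omega]\le e^{\eta^2\mu/2},
\]
and the same Chernoff bounds follow.

\subsubsection*{Proof of Lemma~\ref{lem:under}}

Heavy pieces contribute at most $\mathcal E$, since $B_t\ge0$. Suppose that $I$
is not heavy. We claim that, in any window and for any $\gamma>0$ determined by
$\omega$,
\begin{equation}\label{eq:peel}
\E\Big[\sup_{m\ge0}\big(d_m-2\epsilon\gamma^{-1/2}u_I(m)^{-3/4}\big)_+
\Bigm|\omega\Big]\le c\epsilon\gamma .
\end{equation}
Put $\delta=\epsilon\gamma$, $s_i=\sigma2^{-i/2}$ and
$b_i=\delta^{-1/2}s_i^{3/2}$. The subtracted term equals
$2\delta^{-1/2}(\sigma^2/(m+1))^{3/4}$, which is at least $b_i$ when
$2^i\le m<2^{i+1}$. By \eqref{eq:tails}, $V_i=\sup_{m\ge2^i}(d_m)_+$ has
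conditional mean at most $cs_i$ and conditional fourth moment at most $cs_i^4$.
As $(V_i-b_i)_+\le\min\{V_i,V_i^4/b_i^3\}$,
\[
\E[(V_i-b_i)_+\mid\omega]\le c\min\{s_i,\delta^{3/2}s_i^{-1/2}\}.
\]
The terms with $s_i\le\delta$ and those with $s_i>\delta$ form two geometric
series, each with sum at most $c\delta$. The term $m=0$ is bounded in the same
way as $i=0$. This proves \eqref{eq:peel}.

Write $d^k$ for $d_m$ in window $k$, evaluated at $m=N_I^k$. Clipping at
$M|I|\ge\Lambda(I)$ cannot cause an underestimate, so
\[
\Lambda(I)-B_t(I)\le\Lambda(I\setminus S_t)+(d^0)_+
+\sum_{k=1}^L\I\{I\in\mathcal H_k\}(d^k)_+ .
\]
The pieces of $A^\circ$ and their ratios $\kappa_I$ are determined by $\omega$.
We may therefore apply \eqref{eq:peel} in window $k$ with
$\gamma=4^{-k}\kappa_I^{1/4}$. The inequality
$(u_I^k)^{-3/4}\le32^{-k}\phi(u_I^k)$ holds on $\mathcal H_k$, and it holds for
every cell when $k=0$. Hence the expected contribution of window $k\ge0$ is at
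most
\[
c\epsilon\,\E\sum_{I\in D(A^\circ)}
\Big(4^{-k}\kappa_I^{1/4}+16^{-k}\kappa_I^{-1/8}\phi(u_I^k)\Big)
\le c\epsilon U4^{-k},
\]
by \eqref{eq:pieces} and Lemma~\ref{lem:cover}. Summing over $k$ proves the
lemma. \qed

\subsubsection*{Proof of Lemma~\ref{lem:over}}

Give each cell a tolerance: $\tau_I=4^{-k}\phi(u_I^k)$ if
$I\in\mathcal L_k\cup\mathcal H_k$ for some $k$, and $\tau_I=0$ otherwise. By
matching and Lemma~\ref{lem:cover}, for each $t\in\mathcal T_n$,
\[
\E\sum_{I\in D(A_t)}\big(\tau_I+(u_I^0)^{-1/4}\big)
=\E\sum_{I\in D(A^\circ)}\big(\tau_I+(u_I^0)^{-1/4}\big)
\le\sum_{k=0}^L4^{-k}c2^kU\le cU .
\]
Overestimates of size up to $\epsilon\tau_I+\epsilon(u_I^0)^{-1/4}$ therefore
cost at most $c\epsilon Un$ over the block. It remains to bound the excess above
this level.

Set $\chi_I=0$ if $I\in\mathcal H_k$ for some $k$ and
$\hat\Lambda_I^k-\Lambda(I)\le\epsilon\tau_I$. Set $\chi_I=1$ otherwise. A cell
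with $\chi_I=0$ has no excess. Whenever $I\in D(A_t)$, the count $N_I^0$
increases by one for the next round, so each of its values is charged at most
once. Write $O_{I,m}$ for $O_m$ in window $0$, and recall that
$F_I(t)\le F_I(T)$. The total excess is at most
\begin{equation}\label{eq:excess}
\sum_{\text{cells }I}\chi_I\sum_{m=0}^{3n-1}
\big(O_{I,m}-\epsilon u_I(m)^{-1/4}-\epsilon\tau_I\big)_+ .
\end{equation}
Let $u=u_I(m)$. Since $\max\{m,1\}\ge(m+1)/2$, the tail bounds give
$P(O_{I,m}>\epsilon y)\le e^{-uy^2/4}$. Integrating, for $\tau\ge0$,
\begin{equation}\label{eq:g}
\E\big(O_{I,m}-\epsilon u^{-1/4}-\epsilon\tau\big)_+
\le c\epsilon\,g(u)e^{-u\tau^2/4},\qquad g(u)=u^{-1/2}e^{-\sqrt u/4}.
\end{equation}
For $m\ge1$ this also holds conditionally on $(\omega,\F_n)$.

\paragraph{Terms that do not need the sieve.}
Index the dyadic levels by $a=1/(nU|I|)$, which runs through a geometric
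progression of ratio two. Level $a$ has $nUa$ cells, and there $u_I(m)=(m+1)a$.
Use $\chi_I\le1$ and \eqref{eq:g} with $\tau=0$. After division by
$c\epsilon Un$, the expected contributions to \eqref{eq:excess} are bounded as
follows:
\begin{align*}
m=0:&\qquad\sum_a a\,g(a)=\sum_a\sqrt a\,e^{-\sqrt a/4}\le c;\\
a>1:&\qquad\sum_{a>1}a\sum_{m\ge1}g((m+1)a)\le c\sum_{a>1}a^{-1}\le c,
\quad\text{using }g(u)\le cu^{-2};\\
a<1/n:&\qquad\sum_{a<1/n}a\sum_{m<3n}\big((m+1)a\big)^{-1/2}
\le\sum_{a<1/n}2\sqrt{3na}\le c .
\end{align*}

\paragraph{The remaining terms.}
These have $I\in\mathcal P_{L+1}$ and $m\ge1$. Both $\chi_I$ and $\tau_I$ are
determined by $(\omega,\F_n)$, so \eqref{eq:g} applies with $\tau=\tau_I$. Its
right side is decreasing in $u$, and so
\[
\sum_{m\ge1}g(u_I(m))e^{-u_I(m)\tau_I^2/4}
\le nU|I|\int_0^\infty g(u)e^{-u\tau_I^2/4}\,{\rm d}u
\le\frac{c\,nU|I|}{\max\{1,\tau_I\}}.
\]
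It is therefore enough to prove that
\begin{equation}\label{eq:sieve}
\E\sum_{I\in\mathcal P_{L+1}}\frac{|I|\chi_I}{\max\{1,\tau_I\}}\le c .
\end{equation}
The set $\mathcal P_{L+1}$ is the disjoint union of $\mathcal P_1$ and the sets
$\mathcal L_k$ and $\mathcal H_k$. By \eqref{eq:mass}, $\mathcal P_1$
contributes at most $21$. On $\mathcal L_k$ we have
$\tau_I\ge4^{-k}2^{15k/2}\ge2^k$, so $\mathcal L_k$ contributes at most
$21(k+1)2^{-k}$.

For $\mathcal H_k$, condition on $\omega$ and the history before $W_k$. This
fixes $\mathcal P_{k+1}$. If a cell $I\in\mathcal P_{k+1}$ enters $\mathcal H_k$
and has $\chi_I=1$, then in window $k$
\[
O_m>\epsilon4^{-k}u_I(m)^{-1/4}
\quad\text{for some $m\ge1$ with }u_I(m)>2^{10k}.
\]
Group these $m$ according to $2^{10k+i}<u_I(m)\le2^{10k+i+1}$, for $i\ge0$.
Apply \eqref{eq:tails} with $l$ the smallest member of each nonempty group. The
conditional probability of the event is at most
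\[
\sum_{i\ge0}\exp\Big(-\tfrac14\,2^{10k+i}\,16^{-k}\,2^{-(10k+i+1)/2}\Big)
\le\sum_{i\ge0}\exp\big(-2^{k+i/2}/6\big)\le c2^{-k}.
\]
By \eqref{eq:mass}, $\mathcal H_k$ contributes at most $c(k+1)2^{-k}$. Summing
over $k$ proves \eqref{eq:sieve}, and with it the lemma. \qed

\section{Proofs for the screened algorithm}\label{app:screen}

\subsubsection*{Proof of Theorem~\ref{thm:screen}}

Since $r(A^*)\le\Lambda([0,1))$, a round in which everything is sensed has
regret at most $C$. If $CT\le U$ then $n_0\ge T$, and the regret is at most
$CT=\rho_T(C)$.

Assume from now on that $CT>U$. Then $C+\sqrt{UCT}\le2\rho_T(C)$, so it suffices
to prove $\BReg(T)\le2C+c\sqrt{UCT}$. We will use
\[
UT/n_0\le\sqrt{UCT},\qquad C/K\le1/n_0,\qquad K\le2Cn_0,
\]
the last because $Cn_0\ge\sqrt{UCT}\ge1$. The initial rounds cost at most
$C(n_0+1)\le2C+\sqrt{UCT}$. For the later rounds, take as target $A^\circ$ the
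action $A^K(\lambda)$ with its non-quiet gaps filled.

\paragraph{The target is nearly optimal.}
Filling a gap $G$ of $A^K$ is feasible, so optimality gives
$\Lambda(G)\le C|G|\le\#G/n_0$. Given $\lambda$, the count $Y(G)$ is thus
Poisson with mean at most $\#G$. By Chebyshev's inequality, $G$ is filled with
probability at most $1/\#G$, and filling it loses at most $\#G/n_0$. There are
at most $U+1$ gaps. With \eqref{eq:round},
\begin{equation}\label{eq:target}
\E[r(A^*)-r(A^\circ)]\le(3U+1)/n_0 .
\end{equation}

\paragraph{An auxiliary process.}
Let $\mathcal Q$ be the set of bins that belong to some quiet run. In a minimal
cover of $\mathcal Q$ by quiet runs, no bin lies in three runs. Hence
$Y(\mathcal Q)\le4K$. Give bin $b$ the weight
$z_b=1+Y(b)\I\{b\in\mathcal Q\}$, and put $Z=\sum_bz_b\le5K$.

Condition on the counts $Y$, and rescale the line so that bin $b$ has length
$z_b/Z$. From round $n_0+1$ onwards, discard the events outside $\mathcal Q$ and
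move every other event to an independent uniform point of its rescaled bin. The
result is a Poisson process whose mean measure $\tilde\Lambda$ is uniform on
each bin, with mass $\Lambda(b)\I\{b\in\mathcal Q\}$. Define
$\xi_b=(n_0\Lambda(b)-2Y(b))_+$. Then
\begin{equation}\label{eq:xi}
n_0\tilde\Lambda(b)\le2z_b+\xi_b,\qquad
\E[e^{\xi_b/2}\mid\lambda]
\le1+\exp\{n_0\Lambda(b)(e^{-1}-\tfrac12)\}\le2 .
\end{equation}
In particular, the total mass of $\tilde\Lambda$ has finite mean.

The new locations carry no information about $\lambda$ beyond the bin counts.
Rounds after $n_0+1$ are therefore matching for the auxiliary process, with
$\omega=\lambda$. Both $A_t$ and $A^\circ$ contain every bin outside
$\mathcal Q$, and their original lengths have equal expectations. Hence
\[
\E[r(A^\circ)-r(A_t)]=\E[\tilde\Lambda(A^\circ)-\tilde\Lambda(A_t)].
\]
Apply Proposition~\ref{prop:main} given $Y$, with $M=49Z/n_0\le490C$. Round
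$n_0+1$ serves as a preliminary round, so $S_t=[0,1)$. Averaging over $Y$ gives
\begin{equation}\label{eq:aux}
\sum_{n_0+1<t\le T}\E[r(A^\circ)-r(A_t)]\le c\sqrt{UCT}+T\,\E\mathcal E,
\end{equation}
where $\mathcal E$ is computed for $\tilde\Lambda$ on the rescaled line.

\paragraph{Heavy pieces have little mass.}
For a bin boundary $p$, let $\Xi_{p,i}$ be the sum of $\xi_b$ over the $i$
nearest bins on each side of $p$, or as many as exist. Put
$\zeta_p=\sup_{i\ge1}(\Xi_{p,i}-4i)_+$. The $\xi_b$ are independent given
$\lambda$, so \eqref{eq:xi} gives
\[
P(\zeta_p>y\mid\lambda)\le\sum_{i\ge1}4^ie^{-2i-y/2}\le ce^{-y/2}.
\]
Thus $\E[\zeta_p\mid\lambda]\le c$.

Measure lengths on the rescaled line in units of $1/Z$, so that each bin has
length at least one. The set $E_l$ of points within distance $l$ of $p$ overlaps
at most $\lceil l\rceil$ bins on each side. By \eqref{eq:xi},
\[
n_0\tilde\Lambda(E_l)\le4l+4\lceil l\rceil+\zeta_p\le8l+4+\zeta_p .
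\]
By \eqref{eq:pieces}, a piece $I$ of length $l$ lies within $6l$ of an endpoint
$p$ of $A^\circ$. Then $n_0\tilde\Lambda(I)\le48l+4+\zeta_p$, whereas
$n_0M|I|=49l$. The piece can be heavy only if $l<4+\zeta_p$. The heavy pieces
attached to $p$ are therefore disjoint subsets of $E_{6(4+\zeta_p)}$, and their
total mass is at most $49(4+\zeta_p)/n_0$.

Every endpoint of $A^\circ$ is $0$, $1$ or an endpoint of $A^K(\lambda)$. This
is a set of at most $2U+2$ bin boundaries determined by $\lambda$ alone. Hence
$\E\mathcal E\le cU/n_0$. Together with \eqref{eq:target} and \eqref{eq:aux},
this proves the theorem. \qed

\subsubsection*{Proof of Corollary~\ref{cor:minimax}}

The lower bound follows from Theorem~\ref{thm:lower}(a). For the upper bound we
use the following case of Theorem~2 of \citet{Fan1953}. If $X$ is a compact
Hausdorff convex set, $X'$ is a convex set, and $f:X\times X'\to\mathbb R$ is
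affine in each argument and continuous in the first, then
$\min_X\sup_{X'}f=\sup_{X'}\min_Xf$.

Fix the grid of Algorithm~2. Consider the deterministic policies that play grid
actions and use only bin counts. They are maps from a countable set of histories
to a finite set, so they form a compact metrisable product space. For fixed
$\lambda$ and fixed counts in all bins and rounds, the regret depends on
finitely many coordinates and is at most $T(\Lambda([0,1))+C)$. By dominated
convergence, $\mathit{Reg}(T,\lambda)$ is continuous in the policy.

Let $X$ be the set of probability measures on these policies, with the weak
topology. Let $X'$ be the set of finitely supported priors, and let $f$ be the
Bayesian regret. For each prior, Algorithm~2 defines an element of $X$. So
Theorem~\ref{thm:screen} gives $\sup_{X'}\min_Xf\le c\rho_T(C)$, and Fan's
theorem supplies a single randomised policy with this bound for every $\lambda$.
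\qed

\section{Lower bound proofs}\label{app:lower}

In each part we give two priors, with regret at least $x/4$ and at least
$\min\{xT,\sqrt{UxT}\}/12$ respectively. Here $x=C$ in part (a) and $x=\lmax$ in
part (b). Since $\max\{a/4,b/12\}\ge(a+b)/16$, one of the two priors gives
$\rho_T(x)/16$. Divide $[0,1)$ into $U$ equal zones.

\subsubsection*{Proof of Theorem~\ref{thm:lower}(a)}

On zone $i$ let $\lambda=C(1+\eta s_i)$, where the $s_i$ are independent uniform
signs and $0<\eta\le1/2$. Then $A^*$ is the union of the zones with $s_i=1$, and
\[
r(A^*)-r(A)=C\eta\,|A\,\triangle\,A^*|.
\]
For $\eta=1/2$, the first round alone has expected regret $C/4$.

Now take $\eta=\min\{1/2,\sqrt{U/(8CT)}\}$. Fix all signs except $s_i$. The
Kullback--Leibler divergence between the two laws of $(\Pi_1,\ldots,\Pi_T)$ is
at most
\[
\frac{TC}{U}\cdot\frac{(2\eta)^2}{2(1-\eta)}\le\frac{4TC\eta^2}{U}\le\frac12 .
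\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Each
point of zone $i$ therefore lies in $A_t\triangle A^*$ with probability at least
$1/4$. Integrating over points and summing over rounds gives
\[
\BReg(T)\ge C\eta T/4\ge\min\{CT,\sqrt{UCT}\}/12 .
\]
The argument allows the policy to see all past events. \qed

\subsubsection*{Proof of Theorem~\ref{thm:lower}(b)}

Cut each zone into $d$ equal slots. Independently in each zone, give one
uniformly chosen slot the rate $\lmax$ and the others the rate zero. As
$\lmax>C$, the optimal action is the union of the active slots. Algorithm~1 thus
senses exactly one slot per zone, and the zones evolve independently. Each miss
of an active slot costs $a=\lmax/(Ud)$. For $d=2$, the first round has expected
regret $\lmax/4$.

Now take $d=\max\{4,\lceil2\sqrt{\lmax T/U}\rceil\}$. In a given zone, couple
the algorithm with a copy that uses the same randomisation but is always told
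that no event occurred. The copy's choices are independent of the active slot,
so it hits that slot $T/d$ times on average. The two agree until an event is
detected, which happens by round $T$ with probability at most $aT/d\le1/4$. The
algorithm therefore has at most $T/d+T/4\le T/2$ hits on average. Summing over
zones and using $d\le4\max\{1,\sqrt{\lmax T/U}\}$,
\[
\BReg(T)\ge\frac{UaT}{2}=\frac{\lmax T}{2d}
\ge\frac18\min\{\lmax T,\sqrt{U\lmax T}\}.
\]
This completes the proof. \qed

\end{document}
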